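# Cooling an entropic post-processor: total churn and almost-everywhere divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic post-processing enforces linear constraints on a classifier through a Gibbs distribution, whose inverse temperature $\beta$ grows with the sample size. We ask whether the prediction given to a fixed individual settles as $\beta\to\infty$. We bound the total churn along the path by the square root of the expected log-inverse margin, for any number of constraints, and show that this order is attained. Predictions converge almost everywhere when strict complementarity holds, and under demographic parity when the sensitive attribute is observed. In general they need not converge. For every cooling schedule there is a binary demographic parity problem, with 19 unobserved groups, in which 99% of the individuals alternate forever between near-certain acceptance and near-certain rejection.

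## 1 Introduction

A deployed classifier is refitted as data accumulate, and each refit may change the decision that a person receives. This effect, called churn, is often controlled together with fairness and accuracy.

Chzhen, Hebiri and Taturyan (2025), hereafter CHT, treat such requirements as constraints in a linear program over randomized classifiers. They add an entropy penalty and target the resulting Gibbs classifier $\pi_\beta$, with $\beta=T/(8\log_2T)$ for $T$ observations. They argue that the randomization matters little when $\beta$ is large.

The target therefore moves with $T$, even if all estimation error is removed. We ask how much churn this movement causes, and whether $\pi_\beta(\cdot\mid x)$ converges for a given individual $x$. For a finite population, convergence is classical. For a general population one might expect the same, because $\pi_\beta$ converges in mean and stays in an exponential family of fixed finite dimension. This expectation is false.

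**Contributions.** Theorem 1 bounds the total churn and shows that the dependence on the margin is sharp. Theorem 2 proves pointwise convergence outside a degenerate set, and almost everywhere for several standard constraints. Theorem 3, the main result, shows that almost the whole population can diverge under a fixed number of constraints. All statements concern the exact population classifier.

**Organization.** Section 2 sets up the problem. Section 3 treats churn and convergence. Section 4 constructs the divergent example and discusses earlier work. Section 5 considers populations without ties. Two elementary lemmas are in the appendix.

**Notation.** We write $\sigma(z)=1/(1+e^{-z})$ and $\psi(p)=p\log p+(1-p)\log(1-p)$. The binary relative entropy is $\mathrm{kl}$, and $\mathrm{KL}(\pi'\|\pi)$ is the relative entropy between two classifiers, integrated over the population. The canonical basis vectors are $e_k$. The *total cost* of an atom is its mass times its cost.

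## 2 Problem setup

Let $X\sim P$, let $\mathcal A$ be a set of $K\ge2$ predictions, and fix a loss $\ell(x,a)\in[0,1]$ and bounded costs $c(x,a)\in\mathbb R^M$. For a randomized classifier $\pi$, put
$$R(\pi)=\mathbb E\sum_a\ell(X,a)\pi(a|X),\quad C(\pi)=\mathbb E\sum_ac(X,a)\pi(a|X),\quad J(\pi)=\mathbb E\sum_a\pi(a|X)\log\pi(a|X).$$
Let $\pi_\beta$ minimize $G_\beta=\beta R+J$ subject to $C(\pi)\le0$.

**Assumption 1 (Slater).** Some $\pi$ satisfies $C(\pi)<0$.

Under this assumption, CHT show that
$$\pi_\beta(a|x)\propto\exp\big(-\beta(\ell(x,a)+\langle\lambda_\beta,c(x,a)\rangle)\big),\qquad\lambda_\beta\ge0,\quad\langle\lambda_\beta,C(\pi_\beta)\rangle=0.\tag{1}$$
They also show that the unregularized problem, of value $R^\star$, has an optimal multiplier $\lambda^\star\ge0$ and no duality gap. Fix one, and define the reduced loss
$$\Delta(x,a)=\ell(x,a)+\langle\lambda^\star,c(x,a)\rangle-\min_b\{\ell(x,b)+\langle\lambda^\star,c(x,b)\rangle\}.$$
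The *margin* $\Delta(x)$ is the second smallest of these $K$ numbers, counted with multiplicity.

**Definition 1 (Total churn).** Let $d(\pi,\pi')=\frac12\mathbb E\|\pi(\cdot|X)-\pi'(\cdot|X)\|_1$, the smallest probability with which the two predictions can be made to disagree. The total churn is
$$\mathcal L=\sup_{0<\beta_0<\dots<\beta_N}\ \sum_{i=1}^Nd(\pi_{\beta_{i-1}},\pi_{\beta_i}).$$

### 2.1 Examples of problems

**Finitely many cost matrices.** The matrix $(c(x,a))_a$ takes finitely many values for controlled rejection, for a churn constraint, and for demographic parity with an observed sensitive attribute.

**Demographic parity with an unobserved attribute.** For binary labels, write $\pi(x)=\pi(1|x)$. A *design* is a finite measure $\mu$ with functions $g$ and $c$, where $|g|\le1$, $c$ is bounded with values in $\mathbb R^D$, and $\int c\,d\mu=0$. Put $c_{D+1}=-\sum_{s\le D}c_s$ and consider
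$$\min_\pi\ G_\beta(\pi)=\int\big(\beta g\pi+\psi(\pi)\big)d\mu\quad\text{subject to}\quad\Big|\int c_s\pi\,d\mu\Big|\le\varepsilon,\quad s\le D+1.\tag{2}$$
This is a demographic parity problem with 0–1 loss and $D+1$ equally likely groups. Indeed, take $P\propto\mu$ and, for a small $t>0$,
$$\mathbb P(Y=1|X)=\frac{1-g(X)}2,\qquad\mathbb P(S=s|X)=\frac{1+t\,c_s(X)}{D+1}.$$
Then $\ell(x,1)-\ell(x,0)=g(x)$ and $\mathbb P(\hat Y=1|S=s)-\mathbb P(\hat Y=1)=t\,\mathbb E[c_s\pi]$. If $\varepsilon>0$, constant classifiers verify Assumption 1.

### 2.2 Basic inequalities

Write $R_\beta=R(\pi_\beta)$ and $J_\beta=J(\pi_\beta)$. For $B\subset\mathcal X\times\mathcal A$, let $|f|_B=\mathbb E\sum_a\mathbf 1_B(X,a)|f(a|X)|$. The first inequality below is a form of the Pythagorean inequality of Csiszár (1975).

**Lemma 1.** For feasible $\pi$ and $\beta<\beta'$,
$$\mathrm{KL}(\pi\|\pi_\beta)\le G_\beta(\pi)-G_\beta(\pi_\beta),\tag{3}$$
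$$|\pi_\beta-\pi_{\beta'}|_B^2\le\tfrac12\big(|\pi_\beta|_B+|\pi_{\beta'}|_B\big)(\beta'-\beta)(R_\beta-R_{\beta'}),\tag{4}$$
$$\beta(R_\beta-R_{\beta'})+\mathrm{KL}(\pi_{\beta'}\|\pi_\beta)\le J_{\beta'}-J_\beta,\tag{5}$$
$$\mathbb E\sum_a\Delta(X,a)\pi_\beta(a|X)\le R_\beta-R^\star\le\frac{\log K}\beta.\tag{6}$$

*Proof.* By (1), $G_\beta(\pi)+\beta\langle\lambda_\beta,C(\pi)\rangle=G_\beta(\pi_\beta)+\mathrm{KL}(\pi\|\pi_\beta)$. This gives (3), and (5) is the case $\pi=\pi_{\beta'}$.

Adding (3) at $\beta$ and at $\beta'$ bounds the symmetrized relative entropy by $(\beta'-\beta)(R_\beta-R_{\beta'})$. Then (4) follows from $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$ and Cauchy–Schwarz.

The left side of (6) equals $R_\beta+\langle\lambda^\star,C(\pi_\beta)\rangle-R^\star$. The last bound follows from $-\log K\le J\le0$. ∎

Thus $R_\beta$ decreases and $J_\beta$ increases. By (5) and Pinsker's inequality, $\pi_\beta$ converges in $L^1$ to an optimal classifier $\pi_\infty$.

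The log-ratios of (1) are linear in the vector of loss and cost differences. By (4) and Lemma 4 of the appendix, $\beta\mapsto\pi_\beta(\cdot|x)$ is therefore continuous for almost every $x$.

## 3 Total churn and convergence

**Theorem 1 (Total churn).** Let $H=\mathbb E\log_+(1/\Delta(X))$. For any number of constraints,
$$\mathcal L\le2\sqrt{(1+H)\log K}.$$
Conversely, for every large $n$ there is a binary demographic parity problem, with three groups and a finite population, such that $H=O(n)$ and $\mathcal L=\Omega(\sqrt n)$.

*Proof.* **Part I.** Assume $H<\infty$. Apply (4) with $B=\mathcal X\times\mathcal A$. By Cauchy–Schwarz, the range $\beta\le\log K$ contributes at most $\frac12\sqrt{\log K}$.

Now write $\beta=s\log K$ with $s\ge1$, and take $B=\{\Delta(x,a)>0\}$. Almost surely only one prediction lies outside $B$, so $d(\pi,\pi')\le|\pi-\pi'|_B$. By (6),
$$|\pi_\beta|_B\le w(s):=\mathbb P(\Delta(X)\le s^{-1/2})+s^{-1/2}.$$
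Since $w$ is nonincreasing, (4) and (5) give
$$d(\pi_\beta,\pi_{\beta'})^2\le w(s)\frac{s'-s}{s}(J_{\beta'}-J_\beta).$$
Refining a partition only increases its churn. By Cauchy–Schwarz, this range contributes at most
$$\Big(\log K\int_1^\infty w(s)\frac{ds}s\Big)^{1/2}=\sqrt{2(1+H)\log K}.$$
Adding the two contributions proves the bound.

**Part II.** For $0\le t\le n$, let
$$u_t=\Big(\frac12+\frac{(-1)^t}{20\sqrt n},\ \frac13-\frac t{6n}\Big),\qquad z_t=\big(\psi'(u_{t,1}),\psi'(u_{t,2})\big).$$
Put $u_{n+1}=0$, $v_j=u_j-u_{j-1}$ for $1\le j\le n+1$, and $v_0=u_0-(1,1)$. We have $|z_{t,1}|\le1/(4\sqrt n)$ and $-z_{t,2}\in[\log2,\log5]$. Hence, for large $n$,
$$\frac{0.09}n\le\langle z_t,v_j\rangle\le\frac{0.3}n\quad(1\le j\le n),\qquad\langle z_t,v_{n+1}\rangle\ge\frac{0.09}n,\qquad\langle z_t,v_0\rangle\le2.\tag{7}$$

The design has two atoms of mass one, with costs $e_1,e_2$ and $g=4^{-n}n^{-5}$. It also has atoms $j=0,\dots,n+1$ of mass $n^{-3}$ and total cost $v_j$, with $g_0=1$ and $g_j=4^{-j}/(10n)$ for $j\ge1$.

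First take $\varepsilon=0$. A classifier is a pair $(u,\alpha)$ of values on the heavy and light atoms, subject to $u=-\sum_j\alpha_jv_j$. The pair $(u_t,\alpha^t)$ with $\alpha^t_j=\mathbf 1\{j>t\}$ is feasible. Let $(u,\alpha)$ be the solution at $\beta_t=3\cdot4^tn^3$. Since $\psi''\ge4$,
$$0\ge G_{\beta_t}(u,\alpha)-G_{\beta_t}(u_t,\alpha^t)\ge2\|u-u_t\|^2+\sum_j(\alpha_j-\alpha_j^t)\big(3\cdot4^tg_j-\langle z_t,v_j\rangle\big)-\frac7{n^2}.$$
The last term covers the entropy of the light atoms and the loss of the heavy ones. By (7), every summand is nonnegative, so $\|u-u_t\|<2/n$.

By compactness and uniqueness, this remains true for small $\varepsilon>0$. The first heavy atom thus moves by order $n^{-1/2}$ at each of $n$ steps. Finally, $\pi\equiv0$ is feasible and minimizes the unconstrained risk. We may take $\lambda^\star=0$, and then $\Delta\ge4^{-n}n^{-5}$. ∎

By (6), the support of $\pi_\infty(\cdot|x)$ lies in $\mathcal A^\star(x)=\{a:\Delta(x,a)=0\}$. We call $x$ *degenerate* if the inclusion is strict.

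**Theorem 2 (Convergence).** We have $\pi_\beta(\cdot|x)\to\pi_\infty(\cdot|x)$ for almost every nondegenerate $x$. Convergence holds for almost every $x$ in each of the following cases:

1. the cost matrix takes finitely many values;
2. the differences $c(x,a)-c(x,b)$ span a space of dimension one.

*Proof.* **Part I.** Take $B=\{\Delta(x,a)\ge\delta\}$. By (4) and (6), the $|\cdot|_B$-variation of the path on $[\beta,2\beta]$ is at most $\log K/\sqrt{\beta\delta}$. This is summable over dyadic $\beta\ge1$. Use continuity and monotone convergence along nested grids, and let $\delta\downarrow0$. For almost every $x$ and every $a\notin\mathcal A^\star(x)$, the function $\beta\mapsto\pi_\beta(a|x)$ then has finite variation on $[1,\infty)$. Its limit is zero by (6).

On the event that $a$ and $b$ both lie in the support of $\pi_\infty(\cdot|X)$, the log-ratio $\log(\pi_\beta(a|X)/\pi_\beta(b|X))$ converges in probability. By Lemma 4 it converges almost surely. This proves the first claim.

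**Part II.** By Part I, it suffices to treat $\pi_\beta(\cdot|x)$ conditioned on $\mathcal A^\star(x)$. This distribution converges in probability, and it is proportional to $\exp\langle v_\beta,c(x,a)\rangle$ with $v_\beta=\beta(\lambda^\star-\lambda_\beta)$.

In case 1, it depends on $x$ through finitely many types, so it converges almost surely.

In case 2, we may regard $v_\beta$ as a scalar. For each $x$, the distribution is a continuous function of $v_\beta\in[-\infty,\infty]$, and this function is constant or injective. Either it is constant for almost every $x$, or $v_\beta$ has a single limit point. Both give convergence. ∎

### 3.1 Discussion on Theorem 2

Case 2 includes binary demographic parity with two unobserved groups.

The generalized Neyman–Pearson lemma of CHT states that the support of an optimal classifier equals $\mathcal A^\star(x)$. Duality gives only the inclusion. Equality is strict complementarity, which can fail on an infinite population. The next section shows how badly the path can then behave.

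## 4 Proposed construction

**Theorem 3 (Divergence).** Let $\delta\in(0,1)$ and let $\beta_T\to\infty$ be any sequence. There is a binary demographic parity problem with 0–1 loss, 19 equally likely unobserved groups and a positive tolerance, for which $\pi_\infty$ is deterministic and
$$\mathbb P\Big(\liminf_{T\to\infty}\pi_{\beta_T}(1|X)=0\ \text{ and }\ \limsup_{T\to\infty}\pi_{\beta_T}(1|X)=1\Big)\ge1-\delta.$$

In particular, the argmax of $\pi_{\beta_T}(\cdot|x)$ changes infinitely often for these individuals.

The obstacle is (5): the relative entropy between any two points of the path is paid from a budget of $\log2$. We first find a sequence of classifiers that accepts everybody in turn on an arbitrarily small budget. We then force the entropic path to follow it, and repeat.

### 4.1 Visiting everybody on a small budget

The idea is to use many subpopulations that move on very different time scales. For any two times, only one subpopulation contributes appreciably to the relative entropy.

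**Lemma 2 (Tours).** For all $A,\kappa,\alpha>0$ there are a finitely supported probability measure $\nu$ on $\mathbb R^6$, linear functions $z_1,\dots,z_N$ on $\mathbb R^6$, and times $0\le\tau_1<\dots<\tau_N\le1$ such that, with $p_t=\sigma(z_t)$,
$$\max_tz_t>A\ \text{ on }\operatorname{supp}\nu,\qquad\int e^{z_t}d\nu<\alpha,\qquad\mathrm{KL}(p_t\|p_s)<\kappa(\tau_t-\tau_s)\quad(s<t).\tag{8}$$

*Proof.* **Part I: one sphere.** Let $y$ be uniform on the unit sphere $\mathbb S^3\subset\mathbb R^4$, and let $r>0$ be small. For $\gamma\in\mathbb S^3$, put
$$z_\gamma(y)=A+1-\|y-\gamma\|^2/r^2,\qquad p_\gamma=\sigma(z_\gamma).$$
Then $\mathbb Ee^{z_\gamma}\le C_1r^3$, where $C_1$ depends only on $A$. By rotation invariance, $\mathbb Ep_\gamma$ and $\mathbb E\psi(p_\gamma)$ do not depend on $\gamma$, and $\mathbb E[yp_\gamma]=\omega\gamma$ with $|\omega|\le C_1r^3$. Hence
$$\mathrm{KL}(p_{\gamma'}\|p_\gamma)=\mathbb E[z_\gamma(p_\gamma-p_{\gamma'})]=\frac\omega{r^2}\|\gamma-\gamma'\|^2\le C_1r\|\gamma-\gamma'\|^2.\tag{9}$$

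The three-dimensional Hilbert curve is a $\frac13$-Hölder map from $[0,1]$ onto $[0,1]^3$ (Sagan, 1994). Interpolate it linearly on a mesh that is a small multiple of $r^3$, and compose with a Lipschitz map from the cube onto $\mathbb S^3$. The resulting curve $\gamma(\cdot)$ is $r/2$-dense, and
$$\|\gamma(s)-\gamma(t)\|=O\big(\min\{|s-t|^{1/3},\,|s-t|/r^2\}\big).$$
So $r\|\gamma(s)-\gamma(t)\|^2=O(|s-t|\min\{1,|s-t|/r^3\})$.

Let $n=\lceil r^{-4}\rceil$ and $\gamma_i=\gamma(i/n)$, perturbed slightly so that these points are distinct. Every $y$ is at distance less than $r$ from some $\gamma_i$. For an absolute constant $C_2$,
$$r\|\gamma_i-\gamma_j\|^2\le C_2\,\frac{j-i-1+r}n\qquad(i<j).\tag{10}$$

**Part II: nested spheres.** Identify an individual in $\mathbb R^6$ with a function $f$ on $\mathbb R^4$ in the span of $1$, the four coordinates and $\|\theta\|^2$. Evaluation at a point $\theta_t$ is a linear function $z_t$ of the individual.

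Set $C=2C_1C_2$. We prove by induction on $k$ that there are a compactly supported measure $\nu_k$ of mass $k$, distinct points $\theta_1,\dots,\theta_N$, and numbers $0\le\chi_1\le\dots\le\chi_N<1$ with the first two properties of (8) and
$$\mathrm{KL}(p_t\|p_s)<C\,\frac{t-s-1}N+\chi_t-\chi_s\qquad(s<t).\tag{11}$$
The constant $C$ does not depend on $k$. For $k=0$, take $N=1$.

For the induction step, let $r\to0$ and $\zeta=r^{2/3}$. Replace each $\theta_t$ by the $n$ points $\theta_t+\zeta\gamma_i$. Order them by the rank $(t-1)n+i$, and set
$$\chi_{(t,i)}=\chi_t+(C+1)r\,\frac{(t-1)n+i}{Nn}.$$
Add one unit of mass, the law of $f_{t,y}$ for uniform $t$ and $y$, where
$$f_{t,y}(\theta)=A+1+\frac2{r^2}\Big(\frac{\langle y,\theta-\theta_t\rangle}\zeta-1\Big)-\frac S{r^2\zeta}\big(\|\theta-\theta_t\|^2-\zeta^2\big).$$
Here $S>0$ is independent of $r$. It is chosen so that $2u-Su^2\le-2$ whenever $u$ is at least half the smallest distance between the old points.

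On its own sphere, $f_{t,y}(\theta_t+\zeta\gamma)=z_\gamma(y)$. On the other spheres, $f_{t,y}\le-1/r$. On all of them, $|f_{t,y}|=O(r^{-2}\zeta^{-1})$. For small $r$, the first two properties of (8) therefore persist, and the new $\chi$'s remain below one. It remains to check (11).

*Two points $(s,i)$ and $(t,j)$ with $s<t$.* The contribution of the old individuals tends to the old left side of (11), uniformly in $i$ and $j$. By Lemma 5(b), the new individuals contribute $O(r^3\cdot r^{-2}\zeta^{-1})=O(r^{1/3})$. The new right side is at least the old one, so (11) holds for small $r$.

*Two points $(t,i)$ and $(t,j)$ with $i<j$.* By (9), the new individuals attached to $t$ contribute at most $C_1r\|\gamma_i-\gamma_j\|^2/N$. By Lemma 5(a), the old ones contribute $O(\zeta^2)\|\gamma_i-\gamma_j\|^2$, and $\zeta^2=o(r)$. By (10), these two contributions sum to at most $C(j-i-1+r)/(Nn)$. The other new individuals contribute $O(r^{-3}e^{-1/r})<r/(Nn)$. This gives (11).

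To finish, take $k>(C+1)/\kappa$, $\nu=\nu_k/k$ and $\tau_t=(Ct/N+\chi_t)/(C+1)$. The inequalities in (8) are strict, so $\nu$ can be replaced by a finitely supported approximation inside its support. ∎

### 4.2 Forcing the path to follow a tour

From now on $D=18$, and we write $\mathbb R^{18}=\mathbb R^8\times\mathbb R^8\times\mathbb R\times\mathbb R$. Fix $\mathbf b\in\{-1,1\}^{18}$ with coordinates summing to zero. Until the last step of the proof of Theorem 3, $\pi_\beta$ denotes the minimizer of $G_\beta$ under the *equalities* $\int c\pi\,d\mu=\mathbf b$.

A finite design is *admissible* if its atoms are of two kinds:

- *Main atoms* have total mass one and sit at distinct points $x$ of the open unit ball of $\mathbb R^6$. They have $g=0$ and $c=(\phi(x),0,0,0)$, where $\phi(x)=(1,x,\|x\|^2)$.
- *Auxiliary atoms* have $g\ne0$, and the classifier $\pi^\star=\mathbf 1\{g<0\}$ is feasible.

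**Lemma 3 (One step).** Take an admissible design, a main atom $x_0$, numbers $A\ge1$ and $\eta>0$, and an unbounded set $\mathcal B\subset(0,\infty)$. One can split $x_0$ into atoms within distance $\eta$, and add auxiliary atoms with $\|c\|_\infty\le1$ and total mass at most $\eta$, so that the following holds. The new design is admissible, and for some $\beta_1,\dots,\beta_N\in\mathcal B\cap[A,\infty)$, every piece $x$ of $x_0$ satisfies $\max_t\pi_{\beta_t}(x)>\sigma(A)$.

*Proof.* **Part I: inserting the tour.** Put $\kappa=\eta/200$. Take a tour from Lemma 2, with $\alpha$ small in terms of $\kappa$ only. Split $x_0$ into the points $x_0+\rho\xi$, with $\xi\sim\nu$. Replace the functions $z_t$ by
$$x\mapsto z_t\Big(\frac{x-x_0}\rho\Big)-\frac{\|x-x_0\|^2}{\rho^{3/2}},$$
which are linear in $\phi(x)$. We keep the names $z_t$ and $p_t$.

As $\rho\to0$, these functions tend to the original values on the pieces of $x_0$. On the other main atoms they are of order $-\rho^{-3/2}$, so those atoms contribute nothing in the limit, by Lemma 5(b). Fix $\rho$ small. Then the first property of (8) holds on the pieces of $x_0$, and the other two hold for the whole main population.

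**Part II: a clock.** For a classifier $p$ on the main atoms, put $u(p)=\int\phi p\,d\mu$. When $\|u(p)\|_\infty\le\kappa$, define
$$I(p)=\int\psi(p)\,d\mu+\Gamma(u(p)),\qquad\Gamma(u)=2\kappa\sum_{k=1}^8\Big[\psi\Big(\frac12+\frac{u_k}{2\kappa}\Big)-\psi\Big(\frac12\Big)\Big].$$
Write $u_t=u(p_t)$ and $I_t=I(p_t)$. By (8), $\|u_t\|_\infty\le\alpha$ and $\int z_tp_t\,d\mu\le\alpha$. By Lemma 5(c) and Cauchy–Schwarz,
$$\|u_t-u_s\|^2+\Big|\int\big(\psi(p_t)-\psi(p_s)\big)d\mu\Big|^2=O(\sqrt\alpha)\,\mathrm{KL}(p_t\|p_s),$$
with an absolute constant. The function $\Gamma$ is smooth near zero. For $\alpha$ small in terms of $\kappa$, we therefore have, for $s<t$,
$$|I_t|\le\kappa,\quad\langle\nabla I(p_t),p_t\rangle\le\kappa,\quad|I_t-I_s|\le\kappa\sqrt{\tau_t-\tau_s},\quad D_I(p_t,p_s)\le2\kappa(\tau_t-\tau_s),$$
where $D_I$ is the Bregman divergence of $I$. The first two bounds hold for every $t$.

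Let $m=128\kappa$, and define $q_t\in[\frac16,\frac13]$ by
$$m\psi(q_t)=m\psi(\tfrac14)-I_t+3\kappa\tau_t.$$
On this interval, $\mathrm{kl}(q'\|q)\le8(\psi(q')-\psi(q))^2$. Hence $m\,\mathrm{kl}(q_t\|q_s)\le\kappa(\tau_t-\tau_s)$.

Consider the convex function $W(p,q)=I(p)+m\psi(q)$. From $(p_s,q_s)$ to $(p_t,q_t)$ it increases by $3\kappa(\tau_t-\tau_s)$, which is at least its Bregman divergence. Thus
$$\big\langle\nabla W(p_s,q_s),\,(p_t-p_s,\ q_t-q_s)\big\rangle\ge0\qquad(s\le t).$$
This also holds for $(p_{N+1},q_{N+1}):=(0,0)$, where the left side is at least $-\kappa+m(\log2)/6$.

Since $z_s$ is linear in $\phi$, the gradient acts on $p$ only through $u(p)$. Let $\mathcal K_s$ be the convex hull of the points $(u_t,q_t)$ with $s\le t\le N+1$. We obtain
$$(u(p),q)\in\mathcal K_s\quad\Longrightarrow\quad W(p,q)\ge W(p_s,q_s)+\mathrm{KL}(p\|p_s).\tag{12}$$

**Part III: the auxiliary atoms.** For a small $h>0$ and $\beta_1<\dots<\beta_{N+1}$ in $\mathcal B\cap[A,\infty)$, add the following atoms.

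| Atom | Mass | Cost $c$ | Loss $g$ |
|---|---|---|---|
| link $(k,\pm)$, $k\le8$ | $\kappa$ | $\pm(-e_k,he_k,0,0)$ | $1/\beta_{N+1}$ |
| clock | $m$ | $(0,0,h/m,0)$ | $1/\beta_{N+1}$ |
| vertex $t\le N$ | $h$ | $(0,-u_t,-q_t,1)$ | $(\beta_t\beta_{t+1})^{-1/2}$ |
| budget | $h$ | $(0,0,0,-1)$ | $1/\beta_{N+1}$ |

One more atom, with $g=1$ and $\|c\|_\infty\le1$, restores $\int c\,d\mu=0$. Its mass can be taken to vanish with $\rho$ and $h$. The design is admissible, and the added mass is at most $\eta$.

Fix $h$ and $s\le N$, and let $\beta_1$ and all ratios $\beta_{t+1}/\beta_t$ tend to infinity. Call *frozen* the old auxiliary atoms, the restoring atom and the vertices $t<s$. Then $\beta_s|g|\to\infty$ on the frozen atoms, and $\beta_sg\to0$ on all others.

Suppose a feasible classifier agrees with $\pi^\star$ on the frozen atoms. Let $p$ and $q$ be its values on the main atoms and on the clock. The constraints read
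$$u_k(p)=\kappa(\pi_{k,+}-\pi_{k,-}),\qquad(u(p),q)=\sum_{t\ge s}\pi_{\text{vertex }t}\,(u_t,q_t),\qquad\sum_{t\ge s}\pi_{\text{vertex }t}=\pi_{\rm budget}\le1.$$
So $(u(p),q)\in\mathcal K_s$. Given $u(p)$, the smallest possible contribution of the links to $\int\psi$ is $\Gamma(u(p))$ plus a constant.

One such classifier, $\pi^s$, uses $(p_s,q_s)$ and optimal links, and gives value one to vertex $s$ and to the budget atom. Compare $G_{\beta_s}(\pi_{\beta_s})$ with $G_{\beta_s}(\pi^s)$. Every limit point of $\pi_{\beta_s}$ agrees with $\pi^\star$ on the frozen atoms, and its value of $\int\psi$ is at most that of $\pi^s$. By (12), its main part satisfies
$$\mathrm{KL}(p\|p_s)\le(N+1)h\log2.$$
Take $h$ small, and then $\beta_1$ and the ratios large. For every $s$, the classifier $\pi_{\beta_s}$ is then as close as we wish to $p_s$ on the finitely many main atoms. ∎

### 4.3 Proof of Theorem 3

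**Part I: iteration.** Start with one main atom at the origin and the following auxiliary atoms, of total mass $\delta/2$:

- 36 atoms with total costs $\pm e_k$, $k\le18$, and $g=1$;
- one atom with total cost $\mathbf b$ and $g=-1$;
- one atom with $g=1$ that makes $\int c\,d\mu=0$.

By modifying $\pi^\star$ on the first 36 atoms, we can reach every constraint value in $\mathbf b+[-1,1]^{18}$. Let $B\ge1$ bound the cost coordinates. Put $Z=1+72B$ and $\mathcal B=\{\beta_T/Z\}$.

In generation $n=1,2,\dots$, apply Lemma 3 with $A=n$ successively to each main atom present at the start of that generation. Step $j$ uses a parameter $\eta_j$, with $\sum_j\eta_j\le\delta/2$.

In the limit, the main individuals are the infinite branches of the splitting tree, each placed at its limiting location. Together with all auxiliary atoms, they form a design of total mass at most $1+\delta$.

**Part II: later steps do not undo earlier ones.** Fix a step $j$ and one of its temperatures $\beta$, and put $\eta'=\sum_{i>j}\eta_i$. View the solution $\pi^j_\beta$ of the $j$th design as a function on branches.

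Let $\pi$ be the solution of the limiting design, restricted to the main population and the auxiliary atoms present at step $j$. It minimizes the same objective as $\pi_\beta^j$, with costs and right-hand side changed by $O(\eta')$.

Either solution can be made feasible for the other problem. It suffices to mix it, with weight $O(\eta')$, with one of the modifications of $\pi^\star$ above. Their objective values thus differ by $O(\eta')$, and strong convexity gives $\|\pi-\pi_\beta^j\|_{L^2}=O(\sqrt{\eta'})$. The constants do not depend on the later steps.

We can therefore choose the $\eta_i$ so that the conclusion of step $j$ holds in the limiting design, outside a set of mass $2^{-j}$. By Borel–Cantelli, $\limsup\pi_\beta(x)=1$ along $\mathcal B$ for almost every main individual.

Comparison with $\pi^\star$ gives $\int|g||\pi_\beta-\pi^\star|\,d\mu\le2/\beta$. So $\pi_\beta\to\pi^\star$ on each auxiliary atom. By dominated convergence and the first constraint, the integral of $\pi_\beta$ over the main population tends to zero. Hence $\pi_\beta\to\pi^\star$ in $L^1$, and Fatou's lemma gives $\liminf\pi_\beta(x)=0$ along $\mathcal B$ for almost every main individual.

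**Part III: from equalities to demographic parity.** For $\beta\ge1$, let
$$V(\mathbf b')=\min\Big\{G_\beta(\pi)/\beta:\ \int c\pi\,d\mu=\mathbf b'\Big\}.$$
This convex function is finite on $\mathbf b+[-1,1]^{18}$, and its finite values differ by at most 4. Its subgradients at $\mathbf b$ therefore have sup-norm at most 4. For $\mathbf b'\in[-1,1]^{18}$,
$$V(\mathbf b')\ge V(\mathbf b)-4\|\mathbf b-\mathbf b'\|_1=V(\mathbf b)-4\langle\mathbf b,\mathbf b-\mathbf b'\rangle.$$
It follows that $\pi_\beta$ solves (2) with $\varepsilon=1$, loss $(g-4\langle\mathbf b,c\rangle)/Z\in[-1,1]$, and inverse temperature $Z\beta$. The nineteenth constraint holds because the coordinates of $\mathbf b$ sum to zero. The main population has probability at least $1/(1+\delta)\ge1-\delta$. ∎

### 4.4 Related works

**Comparison to finite linear programs.** Cominetti and San Martín (1994) prove convergence of the exponential penalty trajectory of a finite linear program. Weed (2018) gives explicit exponential rates in terms of a suboptimality gap. Sturmfels et al. (2022) study the entropic path as an algebraic curve. Theorem 1 bounds the length of the whole path independently of the numbers of individuals and constraints. Theorem 3 shows that coordinatewise convergence does not survive the passage to a continuum of individuals, even with finitely many constraints. We know of no earlier result of either kind.

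**Comparison to other counterexamples.** Tikhonov paths of convex functions can have infinite length; see Bolte and Pauwels (2022), who build on an example of Torralba. The zigzag in Theorem 1 is in that spirit. Those paths still converge. Superposing many scales to separate mean convergence from pointwise convergence goes back to divergent orthogonal series (Menshov, 1923), and Section 4.3 is a standard gliding-hump argument. The new steps are Lemma 2, which fits arbitrarily many scales into six dimensions, and Lemma 3, which realizes them as an entropic path.

**Comparison to fair post-processing.** Zhang et al. (2026) also use Gibbs classifiers and bound their risk and unfairness at a given temperature. Like the guarantees of CHT, these are population averages, so they are compatible with Theorem 3. Xian and Zhao (2024) assume that the best class is almost surely unique for every multiplier. We turn to this assumption next.

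## 5 Extension to populations without ties

Without ties, almost no individual is degenerate, so Theorem 2 gives convergence. The assumption nevertheless gives no bound on the number of reversals.

**Corollary 1.** For every $n$ and $\delta\in(0,1)$, there is a binary demographic parity problem with 19 groups and the following two properties. Ties have probability zero for every multiplier. For at least a fraction $1-\delta$ of the population, $\pi_\beta(1|x)$ passes from below $0.01$ to above $0.99$ at least $n$ times.

*Proof.* Apply Theorem 3 with $\delta/2$. Finitely many temperatures already exhibit $n$ such crossings on a set of probability greater than $1-\delta$.

Append an independent feature $U$, uniform on $[-1,1]$, and replace $g$ by $(1-h)g+hU$. For $h>0$, ties have probability zero. The feasible set does not depend on $h$, and $G_\beta$ changes uniformly by $O(\beta h)$. By (3), the solutions at these temperatures converge in $L^1$ to the original ones as $h\to0$. ∎

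## 6 Conclusion

The total churn of entropic post-processing is controlled by the margin alone, at a rate that is sharp for binary labels. Individual predictions converge under strict complementarity, and under demographic parity with an observed attribute. With an unobserved attribute they can fail to converge for nearly everyone, whatever the cooling schedule.

We have not determined the smallest number of groups that permits divergence with binary labels. By Theorems 2 and 3, it lies between 3 and 19. The optimal dependence on $K$ in Theorem 1 also remains open.

## Appendix: Auxiliary results

**Lemma 4.** Let $\xi$ be a random vector in $\mathbb R^d$, and let $E$ be the span of its support. If $\langle v_\beta,\xi\rangle$ converges in probability to a finite limit, then $\langle v_\beta,x\rangle$ converges for every $x\in E$.

*Proof.* On $E$, convergence in probability of $\langle v,\xi\rangle$ defines a Hausdorff vector topology. In finite dimension this is the Euclidean topology. The projections of $v_\beta$ onto $E$ are Cauchy for it, so they converge. ∎

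**Lemma 5.** For $p=\sigma(z)$ and $q=\sigma(z')$, and an absolute constant $C$:

(a) $\mathrm{kl}(q\|p)\le(z-z')^2/8$;

(b) $\mathrm{kl}(q\|p)\le e^{z'}(1+|z|)+e^z$;

(c) $(p-q)^2+(\psi(p)-\psi(q))^2\le C\sqrt{p+q}\ \mathrm{kl}(q\|p)$.

*Proof.* For (a), $\mathrm{kl}$ is a Bregman divergence of $\log(1+e^z)$, whose second derivative is at most $1/4$.

For (b), use $\mathrm{kl}(q\|p)\le q\log(1+e^{-z})+\log(1+e^z)$ and $q\le e^{z'}$.

For (c), write $p=\sin^2\varphi$ and $q=\sin^2\varphi'$, with angles in $[0,\pi/2]$. The derivatives of $p$ and $\psi(p)$ with respect to $\varphi$ are $O(p^{1/4})$. The Hellinger bound gives $\mathrm{kl}(q\|p)\ge2-2\cos(\varphi-\varphi')\ge(\varphi-\varphi')^2/2$. ∎
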